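\documentclass[10pt]{article}
\usepackage[a4paper,scale=0.77]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\diag}{diag}
\def\E{\mathrm{E}}
\def\Prob{\mathrm{P}}
\def\R{\mathbb{R}}
\def\bX{\boldsymbol{X}}
\def\cG{\mathcal{G}}
\def\cP{\mathcal{P}}
\def\cN{\mathcal{N}}
\def\cF{\mathcal{F}}
\def\cL{\mathcal{L}}
\def\eps{\varepsilon}
\allowdisplaybreaks

\title{On the Optimal Normalization in Oja's Algorithm for Online PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normalization step of Oja's algorithm does not affect the estimated subspace, but it determines the basis in which the data are expressed. We ask when this basis can be made to converge by a normalization computed from the inner products available to the algorithm, with unlimited memory for them. The answer is: exactly when the cubes of the learning rates are summable. In that case one explicit normalization works for every sub-Gaussian distribution with an eigengap, whereas the QR and polar decompositions need summable squares. Otherwise every such normalization diverges almost surely on Gaussian data with equal leading eigenvalues. For these data we also prove a lower bound on the error of the basis, with the sharp constant.
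\end{abstract}

\smallskip
{\bf Key words.} Principal component analysis, Oja's algorithm, Normalization, Lower bound, Representational drift

\smallskip
{\bf AMS subject classifications.} 62H25, 62L20, 65F25, 68W27

\section{Introduction}

Principal component analysis (PCA) describes a centered random vector $\bX\in\R^d$ by its coordinates in an orthonormal basis of the principal subspace $\mathcal U_*$. This subspace belongs to the $p$ largest of the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of the covariance matrix. When independent samples $X_1,X_2,\dots$ are seen once and not stored, the standard method is Oja's iteration \cite{oja,ojaK}
\[
U_n=(I+\eta_nX_nX_n^\top)U_{n-1}S_n\in\R^{d\times p}.
\]
Here $\eta_n$ is the learning rate. The normalization matrix $S_n$ restores orthonormal columns, usually through a QR decomposition or a polar decomposition \cite{abed}.

The span of $U_n$ is well understood. Allen-Zhu and Li \cite{allen} and Huang et al.\ \cite{huang} proved nearly optimal rates from a random start. Liang \cite{liang} compared the rate for sub-Gaussian samples with the minimax lower bound of Vu and Lei \cite{vu}. More recently, Xu and Li \cite{xu} obtained sharp operator-norm rates and Gaussian approximations, and Pham et al.\ \cite{pham} analyzed averaging under slowly decaying learning rates. Liang also observed that $S_n$ cancels from the recursion for the subspace, and concluded that it may be chosen for convenience.

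The algorithm returns a basis, however, and at each step it computes the \emph{score} $Z_n=U_{n-1}^\top X_n$, the low-dimensional representation of the sample. Scores computed at different times are comparable only if the basis settles down, and this does depend on $S_n$. The recent analyses rotate the basis afterwards, aligning it with the truth \cite{xu} or with a running average \cite{pham}. We ask:
\begin{quote}
\emph{For which learning rates can the normalization itself make the basis converge, and how fast can it converge?}
\end{quote}
We allow every \emph{internal} normalization, meaning any function of all past scores and sample norms. These are the rules that ignore the coordinate system of $\R^d$ and store no $d$-dimensional vector besides the columns of $U_n$. Some restriction of this kind is needed, since a rule that stores a reference matrix can simply align every iterate with it.

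We prove that the exact condition is
\[
\sum_n\eta_n^3<\infty .
\]
It is sufficient for all distributions at once (Theorem~\ref{thm:upper}). It is necessary even if the distribution is Gaussian and known to the rule (Theorem~\ref{thm:lower}). For $\eta_n=n^{-a}$ the critical exponent is therefore $1/3$, and neither classical normalization attains it. Table~\ref{tab} gives the comparison.

\begin{table}[ht]
\centering
\begin{tabular}{lccl}
\hline
Normalization & Basis converges if & Can fail whenever & Reference\\
\hline
QR & $\sum\eta_n^2<\infty$ $(*)$ & $\sum\eta_n^2=\infty$ & \cite{ojaK}, Theorem~\ref{thm:classical}\\
Polar & $\sum\eta_n^2<\infty$ & $\sum\eta_n^2=\infty$ & Theorem~\ref{thm:classical}\\
\hline
Algorithm~\ref{alg} & $\sum\eta_n^3<\infty$ & $\sum\eta_n^3=\infty$ & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
Any internal rule & --- & $\sum\eta_n^3=\infty$ & Theorem~\ref{thm:lower}\\
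\hline
\end{tabular}
\caption{Convergence of the basis. $(*)$ Under further assumptions, including simple eigenvalues.}
\label{tab}
\end{table}

The closest earlier work concerns representational drift under a \emph{fixed} learning rule \cite{qin,pashK,pash}. Using a diffusion approximation with a constant learning rate, Pashakhanloo \cite{pash} derived a rotational diffusion of order $\eta^3$ per step for Oja's subspace rule. For equal leading eigenvalues his coefficient agrees with our constant \eqref{eq:sigma}. Systematic motion of order $\eta^2$ along a manifold of equilibria is also a known phenomenon \cite{katz,li}. We need both effects for the polar normalization and prove them in the form required, but we do not claim them as new. Our subject is which of them can be removed by the best rule. The first effect is unavoidable and the second can be cancelled. We know of no earlier result that optimizes over normalizations.

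Two further results are obtained:
\begin{itemize}
\item On Gaussian data with equal leading eigenvalues, the random rotation of the polar basis is asymptotically independent of everything an internal rule observes. This gives a lower bound with the sharp constant. For $1/3<a<1/2$, no internal rule makes the basis as accurate as the subspace.
\item Under the harmonic learning rates of \cite{liang}, the polar basis converges at the rate $n^{-1/2}$ of the subspace, while the QR basis can converge at an arbitrarily slow polynomial rate.
\end{itemize}

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:main} states the results and derives the theorems from five lemmas, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:con} concludes.

\subsection{Notation}
We write $|A|$ for the Frobenius norm, $\langle A,B\rangle$ for its inner product, $[A,B]=AB-BA$, and $\pol(A)=A(A^\top A)^{-1/2}$. The $\sigma$-algebra $\cF_n$ is generated by $U_0,X_1,\dots,X_n$, and $\E_n$ is the conditional expectation given $\cF_n$. Put
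\[
s_{m,n}=\sum_{m<k\le n}\eta_k^2,\qquad t_{m,n}=\sum_{m<k\le n}\eta_k^3,\qquad s_n=s_{0,n}.
\]
The dimensions $2\le p<d$, the distribution and the sequence $(\eta_n)$ are fixed, and constants may depend on them. A random matrix $\xi$ is $O_q(a)$ if $\|\xi\|_q:=(\E|\xi|^q)^{1/q}\le C_qa$ for every $q\ge2$. In a formula for one step with sample $X$, the symbol $O_X(a)$ denotes a term of norm at most $Ca(1+|X|)^C$. We use Burkholder's inequality for martingale differences in the form $\|\sum\xi_k\|_q^2\le C_q\sum\|\xi_k\|_q^2$.

\section{Preliminaries}\label{sec:pre}

\subsection{Normalizations and Assumptions}
The unnormalized update $\widetilde U_n=U_{n-1}+\eta_nX_nZ_n^\top$ has Gram matrix
\[
\Gamma_n=I+(2\eta_n+\eta_n^2|X_n|^2)Z_nZ_n^\top .
\]
Hence every normalization has the form $S_n=\Gamma_n^{-1/2}O_n$ with $O_n$ orthogonal.

\begin{definition}
A normalization is \emph{internal} if $O_n$ is a measurable function of $(Z_k,|X_k|)_{k\le n}$ and of an independent random seed. The function may depend on $n$, the learning rates and the distribution.
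\end{definition}

The pair $(Z_n,|X_n|)$ determines $(U_{n-1},X_n)$ up to an orthogonal transformation of $\R^d$, so it contains all the coordinate-free information present at step $n$. The polar normalization is $O_n=I$. The QR normalization, with positive diagonal, takes for $S_n$ the inverse Cholesky factor of $\Gamma_n$. Both are internal.

From now on $U_n$ and $Z_n$ refer to the polar normalization, and $\widehat U_n$ to an arbitrary one with the same start.

\begin{lemma}\label{lm:W}
The internal normalizations are exactly those with $\widehat U_n=U_nW_n$, where $W_0=I$ and $W_n$ is an orthogonal matrix determined by $(Z_k,|X_k|)_{k\le n}$ and the seed.
\end{lemma}
\begin{proof}
If $\widehat U_{n-1}=U_{n-1}W_{n-1}$, the next score is $W_{n-1}^\top Z_n$ and the next Gram matrix is $W_{n-1}^\top\Gamma_nW_{n-1}$. Thus $\widehat U_n=U_nW_{n-1}O_n$, and both directions follow by induction.
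\end{proof}

\begin{assumption}\label{asm}
The following conditions hold throughout.
\begin{enumerate}
\item[(A-1)] $\bX$ is centered, has finite moments of all orders, and $\gamma:=\lambda_p-\lambda_{p+1}>0$.
\item[(A-2)] The $\eta_n>0$ are deterministic and nonincreasing, $\sum\eta_n^{q_0}<\infty$ for some $q_0$, and $\eta_n^{-1}-\eta_{n-1}^{-1}\to\theta<2\gamma$.
\item[(A-3)] $U_0$ is uniformly distributed and independent of the samples.
\end{enumerate}
\end{assumption}

Condition (A-1) covers sub-Gaussian distributions. Condition (A-2) covers $\eta_n=cn^{-a}$ with $0<a<1$, where $\theta=0$, and $\eta_n=c/(\gamma n)$ with $c>1/2$. It implies $\sum\eta_n=\infty$ and $\eta_{n-1}/\eta_n=1+(\theta+o(1))\eta_n$. Also, $\theta=0$ whenever $\sum\eta_n^2=\infty$.

By invariance we take the covariance to be $\Lambda=\diag(\lambda_1,\dots,\lambda_d)$, with leading $p\times p$ block $\bar\Lambda$, and $U_*=[I_p\ \,0]^\top$. A sample is split as $X=(x,y)$ with $x\in\R^p$.

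\subsection{Coordinates for the Subspace and the Basis}
A column orthonormal $U$ with nonsingular top block can be written uniquely as
\[
U=\begin{bmatrix}I\\T\end{bmatrix}(I+T^\top T)^{-1/2}Q,\qquad Q\text{ orthogonal}.
\]
As in \cite{liang}, $T$ describes the subspace, and $|T|=|\tan\Theta(U,U_*)|$ for the matrix $\Theta$ of canonical angles. The factor $Q$ describes the basis. By the Sherman--Morrison formula, one step changes $T$ to $T_+=T+\Delta$, where
\begin{equation}\label{eq:T}
\Delta=\frac{\eta F}{1+\eta\xi},\qquad F=(y-Tx)(x+T^\top y)^\top,\qquad \xi=(x+T^\top y)^\top x .
\end{equation}
Index the rows of $T$ by $i>p$ and its columns by $j\le p$. Then $\E F=-\cG T$, where $(\cG T)_{ij}=g_{ij}T_{ij}$ and $g_{ij}=\lambda_j-\lambda_i\ge\gamma$.

For a polar step, $U_+^\top U=\Gamma^{-1/2}(I+\eta ZZ^\top)$ is symmetric positive definite, because the two factors commute. Therefore
\begin{equation}\label{eq:Q}
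Q_+=HQ,\qquad H=\pol\bigl((I+T_+^\top T_+)^{-1/2}(I+T_+^\top T)(I+T^\top T)^{-1/2}\bigr).
\end{equation}

To avoid stopping times we use a \emph{localized iteration}, started at a late time from a point with $|T|\le1/4$. It sets
\begin{itemize}
\item $\Delta$ as in \eqref{eq:T}, if $|T|\le1/2$ and $|X|^2\le\eta^{-1/2}$;
\item $\Delta=0$, if $|T|\le1/2$ and $|X|^2>\eta^{-1/2}$;
\item $\Delta=-\eta\cG T$, if $|T|>1/2$.
\end{itemize}
It always updates $Q$ by \eqref{eq:Q}, and its scores are $U_{k-1}^\top X_k$. For small learning rates it keeps $|T|\le1$ and $|\Delta|\le C\eta^{1/2}$.

\section{Main Results}\label{sec:main}

\subsection{One Iteration}
Define skew-symmetric $p\times p$ matrices by
\[
K(T)_{jj'}=\sum_{i>p}\frac{\lambda_{j'}-\lambda_j}{2(g_{ij}+g_{ij'})}T_{ij}T_{ij'},\qquad
b(T,\Delta)_{jj'}=\sum_{i>p}\frac{g_{ij'}\Delta_{ij}T_{ij'}-g_{ij}T_{ij}\Delta_{ij'}}{g_{ij}+g_{ij'}},
\]
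and put $\Omega=\E K(yx^\top)$, that is,
\begin{equation}\label{eq:Omega}
\Omega_{jj'}=\frac{\lambda_{j'}-\lambda_j}{2}\sum_{i>p}\frac{\E[\bX_i^2\bX_j\bX_{j'}]}{\lambda_j+\lambda_{j'}-2\lambda_i}.
\end{equation}

\begin{lemma}\label{lm:step}
There is a linear map $L$ into the skew-symmetric matrices with the following property. For the localized iteration put $K_k=K(T_k)+\eta_kLT_k$, $\check Q_k=e^{K_k}Q_k$ and $\rho_k^2=|T_k|^2+\eta_k$. Then $\check Q_k=e^{\eta_k^2\Omega}J_k\check Q_{k-1}$, where $J_k$ is orthogonal and
\[
J_k-I=\eta_kb(T_{k-1},y_kx_k^\top)+O_X(\eta_k\rho_{k-1}^2),\qquad
\E_{k-1}(J_k-I)=O(\eta_k\rho_{k-1}^4+\eta_{k-1}-\eta_k).
\]
\end{lemma}

Note that $\check Q_k-Q_k=O(\rho_k^2)$. So the polar basis makes a deterministic turn $\eta_k^2\Omega$ and a centered random turn of size $\eta_k|T_{k-1}|$.

\subsection{The Whole Iteration}

\begin{lemma}\label{lm:sub}
\begin{enumerate}
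\item If the localized iteration starts at time $m$ with $|T_m|^2\le\kappa\eta_m$, then $T_k=O_q(\eta_k^{1/2})$ for all $k\ge m$. The constants depend on $\kappa$ but not on $m$.
\item Start the true and the localized iteration at time $m$ from the same point, with $|T_m|\le1/4$. With probability tending to $1$ as $m\to\infty$, uniformly in that point, they agree forever and $T_k\to0$.
\item Under (A-3), $T_n\to0$ almost surely.
\end{enumerate}
Items 2 and 3 also hold for $p=1$ and for any finite $\theta$.
\end{lemma}

Consequently, an almost sure asymptotic statement need only be proved for the localized iteration started at a fixed time from a fixed point. Item 1 applies to such a start. In particular, the true iteration has $T_n=O_{\Prob}(\eta_n^{1/2})$.

\begin{lemma}\label{lm:window}
Consider a localized iteration as in item 1 above, and any two of its times $m\le n$. Put $\bar t=t_{m,n}+\eta_m-\eta_n$. Then
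\[
\check Q_n=e^{s_{m,n}\Omega}(I+\beta_{m,n})\check Q_m,\qquad
\beta_{m,n}=O_q(t_{m,n}^{1/2}+\bar t\,),\qquad \E_m\beta_{m,n}=O_q(\bar t\,).
\]
If $\sum\eta_n^3<\infty$, then $e^{-s_n\Omega}Q_n$ converges almost surely, for both the localized and the true iteration.
\end{lemma}

\subsection{A Normalization That Reaches the Threshold}
An internal rule cannot evaluate \eqref{eq:Omega}, since it never sees the coordinates of $y$. But $\Omega_{jj'}=0$ whenever $\lambda_j=\lambda_{j'}$. The deterministic turn is thus visible as a slow rotation of the eigenspaces of the score covariance. We follow these eigenspaces by the direct rotations of Kato \cite{kato} and of Davis and Kahan \cite{davis}.

\begin{algorithm}\label{alg}
Set $n_0=1$, $\eps_l=\eta_{n_{l-1}}$, $N_l=\lceil\eps_l^{-3/2}\rceil$ and $n_l=n_{l-1}+N_l$. Run the polar iteration and output $\widehat U_n=U_nW$, with $W=I$ initially. At each time $n_l$:
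\begin{enumerate}
\item Compute $\widehat\Sigma_l=N_l^{-1}\sum_{n_{l-1}<k\le n_l}Z_kZ_k^\top$.
\item Split its ordered eigenvalues into clusters at every gap exceeding $\eps_l^{1/4}$. Let $P_{l,1},P_{l,2},\dots$ be the spectral projectors of the clusters.
\item If the cluster sizes are the same as at time $n_{l-1}$ and $G_l=\sum_\alpha P_{l,\alpha}P_{l-1,\alpha}$ is nonsingular, replace $W$ by $\pol(G_l)W$.
\end{enumerate}
\end{algorithm}

By Lemma~\ref{lm:W} this rule is internal. It stores $O(p^2)$ extra numbers and knows nothing about the distribution.

Let $\Pi_\alpha$ be the spectral projectors of $\bar\Lambda$, and let $\cP A=\sum_\alpha\Pi_\alpha A\Pi_\alpha$ be the block diagonal part of $A$. Then $\cP\Omega=0$.

\begin{lemma}\label{lm:epoch}
Suppose $\sum\eta_n^3<\infty$, and consider the localized iteration from a fixed start. Then $\sum\eps_l^{3/2}<\infty$, and there are $\cF_{n_l}$-measurable skew-symmetric matrices
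\[
A_l=\nu_l\Omega+a_l,\qquad \phi_l=-\nu_l'\Omega+a_l',\qquad \cP\phi_l=0,
\]
with the following properties.
\begin{enumerate}
\item Almost surely, for all large $l$, the clusters have the same sizes as the eigenspaces of $\bar\Lambda$, and
\[
\check Q_{n_l}=e^{A_l}\check Q_{n_{l-1}},\qquad P_{l,\alpha}=V_l\Pi_\alpha V_l^\top,\quad\text{where }V_l=\check Q_{n_{l-1}}^\top e^{\phi_l}.
\]
\item The numbers $\nu_l,\nu_l'$ are deterministic and $O(\eps_l^{1/2})$, and
\[
a_l,\,a_l'=O_q(\eps_l^{3/4}),\qquad \E_{n_{l-1}}a_l=O_q(\eps_l^{3/2}+\eps_l-\eps_{l+1}),\qquad \E_{n_{l-1}}a_l'=O_q(\eps_l).
\]
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:upper}
If $\sum\eta_n^3<\infty$, then under Assumption~\ref{asm} the basis of Algorithm~\ref{alg} converges almost surely to an orthonormal basis of $\mathcal U_*$.
\end{theorem}
\begin{proof}
We work with the localized iteration. By Lemma~\ref{lm:epoch} and the Borel--Cantelli lemma, $A_l,\phi_l\to0$ almost surely. For large $l$ we have $G_{l+1}=V_{l+1}\cP(V_{l+1}^\top V_l)V_l^\top$, and this matrix is nonsingular. Hence $Y_l=V_l^\top W_{n_l}$ eventually satisfies
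\[
Y_{l+1}=\Psi_lY_l,\qquad \Psi_l=\pol\bigl(\cP(e^{-\phi_{l+1}}e^{A_l}e^{\phi_l})\bigr).
\]
We set $\Psi_l=I$ when the argument of $\pol$ is singular.

For a small skew-symmetric $\Xi$, the matrix $\cP(\Xi^2)$ is symmetric, which gives
\[
\pol(\cP e^\Xi)=I+\cP\Xi+\tfrac12(\cP\Xi)^2+O(|\Xi|^3).
\]
By the Baker--Campbell--Hausdorff formula, our $\Xi$ equals
\[
A_l+\phi_l-\phi_{l+1}+\tfrac12\bigl([A_l,\phi_l]-[\phi_{l+1},A_l]-[\phi_{l+1},\phi_l]\bigr)
\]
up to cubic terms. The resulting expansion of $\Psi_l$, with cubic remainder, is also valid for large arguments, because $\Psi_l$ is bounded.

The map $\cP$ annihilates $\Omega$, $\phi_l$ and $\phi_{l+1}$. The deterministic parts of $A_l,\phi_l,\phi_{l+1}$ commute, since all are multiples of $\Omega$. Therefore
\[
\Psi_l-I=\cP a_l+\ell_l(a_l,a_l',a_{l+1}')+O_q(\eps_l^{3/2}),
\]
where $\ell_l$ is a deterministic linear map of norm $O(\eps_l^{1/2})$. Lemma~\ref{lm:epoch} now yields
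\[
\sum_l\|\Psi_l-I\|_2^2<\infty,\qquad \sum_l\|\E_{n_{l-1}}(\Psi_l-I)\|_1<\infty .
\]
Let $Y_l'=\Psi_{l-1}\cdots\Psi_{l_0}$ for a fixed large $l_0$. This matrix is orthogonal and $\cF_{n_l}$-measurable, and
\[
Y'_{l+1}-Y'_l=(\Psi_l-I)Y'_{l-1}+(\Psi_l-I)(\Psi_{l-1}-I)Y'_{l-1}.
\]
The second terms are summable in $L^1$, and so are the $\cF_{n_{l-1}}$-conditional means of the first terms. After centering, the first terms form two $L^2$-bounded martingales, one over even $l$ and one over odd $l$. Thus $Y_l'$ converges almost surely. So do $Y_l$ and $\check Q_{n_{l-1}}W_{n_l}=e^{\phi_l}Y_l$.

Finally, $W_n=W_{n_l}$ for $n_l\le n<n_{l+1}$. On this range $Q_n-\check Q_{n_{l-1}}\to0$ uniformly, by the last statement of Lemma~\ref{lm:window} and $s_{n_{l-1},n_{l+1}}=O(\eps_l^{1/2})$. Hence $Q_nW_n$ converges, and $T_n\to0$ completes the proof.
\end{proof}

\subsection{Lower Bound}
As in the minimax bound of \cite{vu}, the hard distributions are Gaussian with equal leading eigenvalues:
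\begin{equation}\label{eq:hard}
\bX\sim N(0,\Lambda),\qquad \lambda_1=\dots=\lambda_p=\lambda>\lambda_{p+1},\qquad \lambda_d>0 .
\end{equation}
Let $\cN$ be a skew-symmetric $p\times p$ matrix whose entries above the diagonal are independent $N(0,\sigma^2)$, where
\begin{equation}\label{eq:sigma}
\sigma^2=\frac{\lambda^2}{4}\sum_{i>p}\frac{\lambda_i^2}{\lambda-\lambda_i}.
\end{equation}
We consider sequences of time windows $(m,n]$, with $n=n(m)$, such that
\begin{equation}\label{eq:win}
m\to\infty,\qquad t:=t_{m,n}\to0,\qquad t/\eta_m^2\to\infty .
\end{equation}
The law of each score depends on the current error $T$, and the same error drives the rotation of the basis. One might hope to estimate that rotation by filtering the scores. The next lemma rules this out.

\begin{lemma}\label{lm:ind}
Assume \eqref{eq:hard}, \eqref{eq:win} and $\theta=0$. Start the localized iteration at time $m$ from $Q_m=I$ and a deterministic $T_m$ with $|T_m|^2\le\kappa\eta_m$. Let $\omega_m$ be any measurable function of $(Z_k,|X_k|)_{m<k\le n}$ with values in a fixed compact metric space. Then $(Q_n-I)/\sqrt t$ converges in law to $\cN$, and every joint weak limit of $\bigl((Q_n-I)/\sqrt t,\ \omega_m\bigr)$ has independent components.
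\end{lemma}

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:hard} and $\theta=0$, and let $\widehat U_n$ be produced by any internal normalization.
\begin{enumerate}
\item Along all windows satisfying \eqref{eq:win}, and for every $u>0$,
\begin{equation}\label{eq:lower}
\limsup_{m\to\infty}\Prob\Bigl\{\bigl|U_*^\top(\widehat U_n-\widehat U_m)\bigr|\le u\,t_{m,n}^{1/2}\Bigr\}\le\Prob\{|\cN|\le u\}.
\end{equation}
For the polar normalization the probabilities converge to the right-hand side.
\item If $\sum\eta_n^3=\infty$, then $\widehat U_n$ diverges almost surely.
\item If $\sum\eta_n^3<\infty$ and $\widehat U_n$ converges almost surely, then \eqref{eq:lower} holds with $n=\infty$. The polar normalization and Algorithm~\ref{alg} attain equality.
\end{enumerate}
\end{theorem}
\begin{proof}
For item 1, condition on $\cF_m$ and on the seed. By Lemma~\ref{lm:sub}, we may restrict to $|T_m|^2\le\kappa\eta_m$, with $\kappa$ large, and pass to the localized iteration. The distribution is invariant under orthogonal transformations of the first $p$ coordinates, so we may also assume $Q_m=I$. Put $\omega_m=(W_mW_n^\top-I)/\sqrt t$. Since $\eta_m=o(\sqrt t)$, Lemma~\ref{lm:W} gives
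\[
t^{-1/2}\bigl|U_*^\top(\widehat U_n-\widehat U_m)\bigr|
=t^{-1/2}|Q_nW_n-W_m|+o_{\Prob}(1)
=\Bigl|\frac{Q_n-I}{\sqrt t}-\omega_m\Bigr|+o_{\Prob}(1).
\]
Regard $\omega_m$ as an element of the one-point compactification of $\R^{p\times p}$. By Lemma~\ref{lm:ind}, each subsequential limit in law of the last expression is $|\cN-\omega|$, with $\omega$ independent of $\cN$. Anderson's inequality \cite{anderson} states that $\Prob\{|\cN-w|\le u\}\le\Prob\{|\cN|\le u\}$ for every fixed $w$.

This proves the conditional bound along every sequence of starting points and rules. It therefore holds uniformly over them, and \eqref{eq:lower} follows by averaging. For the polar normalization, $\omega_m=0$.

For item 2, suppose that $\widehat U_n$ converges with probability $\pi$. There are deterministic $\delta_m\to0$ with
\[
\liminf_m\Prob\Bigl\{\sup_{n\ge m}|\widehat U_n-\widehat U_m|\le\delta_m\Bigr\}\ge\pi .
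\]
Since $\sum\eta_n^3=\infty$, we can choose $n(m)$ with $t\sim\delta_m+\eta_m$. Then \eqref{eq:win} holds and $\delta_m=o(\sqrt t)$. By item 1, $\pi\le\Prob\{|\cN|\le u\}$ for every $u>0$, so $\pi=0$.

For item 3, $\theta=0$ gives $\eta_{k-1}^2-\eta_k^2=o(\eta_k^3)$, and hence $\eta_m^2=o(t_{m,\infty})$. Apply item 1 with $n(m)$ so large that $t_{m,n}\sim t_{m,\infty}$ and $\widehat U_n-\widehat U_\infty=o_{\Prob}(t_{m,\infty}^{1/2})$. The polar basis converges by Lemma~\ref{lm:window}, because $\Omega=0$. Algorithm~\ref{alg} eventually finds a single cluster, after which $W$ stays constant.
\end{proof}

Recall that $\theta=0$ is automatic in item 2. For $\eta_n=n^{-a}$ with $1/3<a<1$, item 3 shows that the optimal error of the basis inside $\mathcal U_*$ has order $n^{(1-3a)/2}$. This exceeds the subspace error $O_{\Prob}(n^{-a/2})$ when $a<1/2$.

\subsection{The Two Classical Normalizations}

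\begin{theorem}\label{thm:classical}
\begin{enumerate}
\item If $\sum\eta_n^2<\infty$, the polar basis converges almost surely. If $\sum\eta_n^2=\infty$, then for each of the polar and QR normalizations there is a sub-Gaussian distribution satisfying (A-1) for which almost sure convergence fails.
\item Let $\eta_n=c/(\gamma n)$ for large $n$, with $c>1/2$. Then the polar basis satisfies
\[
|U_n-U_\infty|^2=|\sin\Theta(U_n,U_*)|^2+O_{\Prob}(n^{-2})=O_{\Prob}(n^{-1}).
\]
If $p=2$ and $\lambda_1>\lambda_2$, the first column of the QR basis converges to $\pm e_1$, but almost surely its error is not $o(n^{-c(\lambda_1-\lambda_2)/\gamma})$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first claim of item 1 follows from Lemma~\ref{lm:window}. Now let $\sum\eta_n^2=\infty$. By Theorem~\ref{thm:lower} we may assume $\sum\eta_n^3<\infty$.

By Lemma~\ref{lm:window}, the polar basis then diverges whenever $\Omega\ne0$. For an example, let $w$ have density $2^{-d}\bigl(1+w_1w_2(w_d^2-\frac13)\bigr)$ on $[-1,1]^d$, and put $\bX_i=\sqrt{3\lambda_i}\,w_i$ with $\lambda_1>\lambda_2$ and $\lambda_d>0$. The covariance is $\Lambda$. In the sum \eqref{eq:Omega} for $\Omega_{12}$, exactly the term $i=d$ is nonzero.

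The first column $u_k$ of the QR basis follows the iteration with $p=1$. Take the distribution \eqref{eq:hard}, let $v_k$ be the normalized top block of $u_k$, and write $x_k=\xi_kv_{k-1}+x_k^\perp$ with $x_k^\perp\perp v_{k-1}$. The triples $(\xi_k,|x_k^\perp|,y_k)$ are independent and identically distributed. Together with $u_0$ they determine the angles $\vartheta_k$ between $v_{k-1}$ and $v_k$. Given the triples, the successive directions of $x_k^\perp$ are uniform. Hence
\[
\E\langle v_n,v_m\rangle=\E\prod_{m<k\le n}\cos\vartheta_k .
\]
The bottom block of $u_k$ tends to zero. So eventually $|\sin\vartheta_k|\ge\eta_k/2$ whenever $\xi_k,|x_k^\perp|\in[1,2]$ and $|y_k|\le1$. Thus $\sum\sin^2\vartheta_k=\infty$ almost surely, and $\E\langle v_n,v_m\rangle\to0$ as $n\to\infty$ for each $m$. This excludes almost sure convergence.

For item 2, Lemma~\ref{lm:window} gives $Q_\infty-Q_n=O_{\Prob}(1/n)$. So the top block of $U_n-U_\infty$ is $O_{\Prob}(1/n)$, while its bottom block has norm $|\sin\Theta(U_n,U_*)|$.

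The first QR column tends to $\pm e_1$ by Lemma~\ref{lm:sub} with $p=1$. Let $\Phi_n$ be the product of the first $n$ matrices $I+\eta_kX_kX_k^\top$, and let $v,v'$ be independent uniform unit vectors. The increments of $\ln|\Phi_nv\wedge\Phi_nv'|$ are $\eta_n|Z_n|^2+O(\eta_n^2|X_n|^4)$, where $Z_n$ is the score of the run started from the span of $v,v'$. We have $\E_{n-1}|Z_n|^2=\lambda_1+\lambda_2-O(|T_{n-1}|^2)$, and the tail of $\sum\eta_n|T_{n-1}|^2$ is finite almost surely. Therefore, almost surely,
\[
\ln|\Phi_nv\wedge\Phi_nv'|=(\lambda_1+\lambda_2)\sum_{k\le n}\eta_k+O(1).
\]
In the same way, $\ln|\Phi_nv|$ and $\ln|\Phi_nv'|$ are at most $\lambda_1\sum_{k\le n}\eta_k+O(1)$. So the sine of the angle between $\Phi_nv$ and $\Phi_nv'$ is at least a random positive multiple of $n^{-c(\lambda_1-\lambda_2)/\gamma}$, and the two runs cannot both have error of smaller order. Given the samples, the runs are independent and identically distributed. Each of them therefore has such an error with probability zero.
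\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lm:step}}
Write $T=T_{k-1}$, $\eta=\eta_k$, $\tau=|T|$ and $\rho^2=\tau^2+\eta$. Expectations are conditional on $\cF_{k-1}$. Note that $\eta_{k-1}-\eta_k=O(\eta^2)$.

The indicator of $|X|^2>\eta^{-1/2}$ is at most $\eta^2|X|^8$. So for $\tau\le1/2$ we have $\Delta=\eta F-\eta^2\xi F+O_X(\eta^3)$. It follows that
\begin{equation}\label{eq:Delta}
\begin{gathered}
\Delta=\eta yx^\top+O_X(\eta\tau+\eta^2),\qquad
\E\Delta=-\eta\cG T-\eta^2\E[|x|^2yx^\top]+O(\eta^2\tau+\eta^3),\\
\E K(\Delta)=\eta^2(\Omega+L_1T)+O(\eta^2\rho^2),
\end{gathered}
\end{equation}
for a fixed linear map $L_1$. These estimates also hold for $\tau>1/2$, where $\Delta=-\eta\cG T$.

In \eqref{eq:Q} write $H=e^{h(T,\Delta)}$. The function $h$ is analytic and skew-symmetric. It vanishes when $T=0$ or $\Delta=0$, and it is unchanged when both arguments change sign. Expanding \eqref{eq:Q} to second order gives
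\[
h=\tfrac12(\Delta^\top T-T^\top\Delta)+h'.
\]
The monomials of $h'$ have degree at least four and involve both arguments. Thus $h'$ is the sum of a term linear in $\Delta$, with coefficient $O(\tau^3)$, and a term $O(\tau|\Delta|^2(\tau+|\Delta|))$. By \eqref{eq:Delta}, $h'=O_X(\eta\rho^2)$ and $\E h'=O(\eta\rho^4)$.

The definitions of $K$ and $b$ give the identities
\[
K(T+\Delta)-K(T)+\tfrac12(\Delta^\top T-T^\top\Delta)=b(T,\Delta)+K(\Delta),\qquad b(T,\cG T)=0 .
\]
Hence $\E[b(T,\Delta)+K(\Delta)]=\eta^2(\Omega+L_0T)+O(\eta^2\rho^2)$ for a linear map $L_0$. Take $L=L_0\cG^{-1}$, so that $\eta L\,\E\Delta=-\eta^2L_0T+O(\eta^3)$. With $k'=K_k-K_{k-1}$ we have
\[
k'+h=b(T,\Delta)+K(\Delta)+\eta L\Delta+(\eta_k-\eta_{k-1})LT+h'.
\]
This equals $\eta b(T,yx^\top)+O_X(\eta\rho^2)$, and its mean is $\eta^2\Omega+O(\eta\rho^4+\eta_{k-1}-\eta_k)$.

Both $k'$ and $h$ are $O_X(\eta\rho)$ and have mean $O(\eta\rho^2)$. By Taylor's formula,
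\[
e^{K_k}e^he^{-K_{k-1}}=I+k'+h+\ell(k',h)+O_X(\eta^2\rho^2),
\]
where $\ell$ is an $\cF_{k-1}$-measurable linear map of norm $O(|K_{k-1}|)=O(\rho^2)$. Multiplying on the left by $e^{-\eta^2\Omega}$ gives $J_k$. Both claims follow, since $\eta\le\rho^2$. \qed

\subsection{Proof of Lemma~\ref{lm:sub}}
Fix an integer $q\ge1$ and a number $\gamma'<\gamma$. By \eqref{eq:Delta} and Young's inequality, for large $k$,
\begin{equation}\label{eq:mom}
\begin{aligned}
\E_{k-1}|T_k|^{2q}&\le(1-2q\gamma\eta_k)|T_{k-1}|^{2q}+C\eta_k^2|T_{k-1}|^{2q-2}+C\eta_k^{2q}\\
&\le(1-2q\gamma'\eta_k)|T_{k-1}|^{2q}+C\eta_k^{q+1}.
\end{aligned}
\end{equation}
If $2\gamma'>\theta$, then $r_k=\E|T_k|^{2q}/\eta_k^q$ satisfies $r_k\le(1-c\eta_k)r_{k-1}+C\eta_k$ for some $c>0$ and all large $k$. This proves item 1.

For $q\ge q_0$, the process $|T_k|^{2q}+C\sum_{j>k}\eta_j^{q+1}$ is a nonnegative supermartingale. So $|T_k|$ ever exceeds $1/2$ with probability at most $4^{-q}+o(1)$ as $m\to\infty$, and $q$ is arbitrary. The supermartingale converges, and its limit is zero by \eqref{eq:mom} and $\sum\eta_k=\infty$. Also $\sum_{k>m}\Prob\{|X_k|^2>\eta_k^{-1/2}\}\to0$. This proves item 2.

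For item 3 we pass to exterior powers, as is also done in \cite{pham}. Let $\Phi_{m,n}$ be the $p$-th exterior power of the product of the matrices $I+\eta_kX_kX_k^\top$, $m<k\le n$. Let $\Pi$ be the orthogonal projector that annihilates $e_1\wedge\dots\wedge e_p$. Subspaces with Pl\"ucker vectors $v_n$ tend to $\mathcal U_*$ exactly when $|\Pi v_n|/|v_n|\to0$.

The minors of $T$ are linearly independent polynomials. Hence finitely many subspaces with $|T|\le1/4$ have Pl\"ucker vectors spanning $\bigwedge^p\R^d$. By item 2, with probability $1-o(1)$ all of them converge when started at time $m$. On that event $|\Pi\Phi_{m,n}|=o(|\Phi_{m,n}|)$ as $n\to\infty$. Since $\Phi_{0,m}$ is invertible, the same holds for $\Phi_{0,n}$. Letting $m\to\infty$, we get $|\Pi\Phi_{0,n}|=o(|\Phi_{0,n}|)$ almost surely.

Let $v$ be the Pl\"ucker vector of $U_0$. For every matrix $\Phi\ne0$ we have $\Phi v\neq0$ almost surely. By compactness, $\sup_{|\Phi|=1}\Prob\{|\Phi v|\le\delta\}\to0$ as $\delta\to0$. Therefore $|\Pi\Phi_{0,n}v|/|\Phi_{0,n}v|\to0$ in probability. Thus $\Prob\{|T_m|\le1/4\}\to1$, and item 2 gives almost sure convergence. \qed

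\subsection{Proof of Lemma~\ref{lm:window}}
The matrices $R_k=e^{-s_{m,k}\Omega}\check Q_k\check Q_m^\top$ are orthogonal, with $R_m=I$ and
\[
R_k-R_{k-1}=e^{-s_{m,k-1}\Omega}(J_k-I)e^{s_{m,k-1}\Omega}R_{k-1}.
\]
By Lemmas~\ref{lm:step} and \ref{lm:sub}, this increment is $O_q(\eta_k^{3/2})$, and its conditional mean is $O_q(\eta_k^3+\eta_{k-1}-\eta_k)$. Summing, and using Burkholder's inequality, gives the bounds on $\beta_{m,n}=R_n-I$.

If $\sum\eta_k^3<\infty$, the conditional means are summable and the martingale part is bounded in $L^2$. So $R_n$ converges almost surely. Since $K_n\to0$, so does $e^{-s_n\Omega}Q_n$. \qed

\subsection{Proof of Lemma~\ref{lm:epoch}}
Write $m=n_{l-1}$, $n=n_l$ and $\eps=\eps_l$. Monotonicity of the learning rates gives $t_{m,n}\ge\eps_l^{-3/2}\eps_{l+1}^3$. Hence $\eps_{l+1}^{3/2}\le\frac12(t_{m,n}+\eps_l^{3/2})$, and summing shows that $\sum\eps_l^{3/2}<\infty$.

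Monotonicity also gives $s_{m,n}=O(\eps^{1/2})$ and $t_{m,n}=O(\eps^{3/2})$. By Lemma~\ref{lm:window}, for $m\le k\le n$,
\begin{equation}\label{eq:beta}
\beta_{m,k}=O_q(\eps^{3/4}),\qquad \E_m\beta_{m,k}=O_q(\eps^{3/2}+\eps_l-\eps_{l+1}).
\end{equation}
Extend the matrix logarithm from a neighborhood of $I$ by a smooth cutoff, keeping it skew-symmetric on orthogonal matrices. Let $A_l=\log(e^{s_{m,n}\Omega}(I+\beta_{m,n}))$. This equals $s_{m,n}\Omega$, plus a bounded deterministic linear function of $\beta_{m,n}$, plus $O(|\beta_{m,n}|^2)$. The estimates on $a_l$ follow, with $\nu_l=s_{m,n}$.

Next define $M_l$ by $\check Q_m\widehat\Sigma_l\check Q_m^\top=\bar\Lambda+M_l$. We have
\[
\E_{k-1}Z_kZ_k^\top=U_{k-1}^\top\Lambda U_{k-1}=\check Q_{k-1}^\top\bar\Lambda\check Q_{k-1}+O_q(\eps),
\]
and $\check Q_{k-1}\check Q_m^\top=I+s_{m,k-1}\Omega+\beta_{m,k-1}+O_q(\eps)$. The average over the epoch of the martingale differences $Z_kZ_k^\top-\E_{k-1}Z_kZ_k^\top$ is $O_q(N_l^{-1/2})=O_q(\eps^{3/4})$. Let $\nu_l'$ be the average of the numbers $s_{m,k-1}$. Using \eqref{eq:beta}, we obtain
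\[
M_l=\nu_l'[\bar\Lambda,\Omega]+M_l',\qquad M_l'=O_q(\eps^{3/4}),\qquad \E_mM_l'=O_q(\eps).
\]
By the implicit function theorem, for small symmetric $M$ there is a smooth skew-symmetric $\phi(M)$, with $\phi(0)=0$ and $\cP\phi=0$, such that $e^{-\phi}(\bar\Lambda+M)e^{\phi}$ is block diagonal. Its linear part solves $[\phi,\bar\Lambda]=M-\cP M$. Since $\cP\Omega=0$, the linear part maps $[\bar\Lambda,\Omega]$ to $-\Omega$. Extend $\phi$ by a cutoff and put $\phi_l=\phi(M_l)$. The quadratic remainder is $O_q(\eps)$, and the estimates on $a_l'$ follow.

Finally, $\Prob\{|M_l|+|\beta_{m,n}|>\eps^{1/4}/2\}=O(\eps^{3/2})$, which is summable. For large $l$, outside this event, the cutoffs are inactive and Weyl's inequality shows that the clusters are the correct ones. The Borel--Cantelli lemma gives item 1. \qed

\subsection{Proof of Lemma~\ref{lm:ind}}
We construct a change of measure that shifts the rotation but hardly changes the law of the observations. Deducing independence from such shifts follows the pattern of the H\'ajek--Le Cam convolution theorem \cite{vdv}.

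Under \eqref{eq:hard} we have $K(\cdot)=0$, $\Omega=0$ and $b(T,\Delta)=\frac12(\Delta^\top T-T^\top\Delta)$. All sums below run over $m<k\le n$, and we assume $\eta_m\le\sqrt t$.

\paragraph{Step 1: the limit law.}
Put $\mu_k=\eta_kb(T_{k-1},y_kx_k^\top)$ and $M=\sum\mu_k$. By Lemma~\ref{lm:window}, $Q_k-I$ and $\check Q_k-I$ are $O_q(\sqrt t)$ throughout the window. By Lemma~\ref{lm:step}, $J_k-I-\mu_k=O_q(\eta_k^2)$, with conditional mean $O_q(\eta_k^3+\eta_{k-1}-\eta_k)$. Summing $\check Q_k-\check Q_{k-1}=(J_k-I)\check Q_{k-1}$ gives
\[
Q_n-I=M+O_q(t+\eta_m)=M+o_{\Prob}(\sqrt t).
\]
For $P_k=(T_k)_{ij}(T_k)_{ij'}$, the estimates \eqref{eq:Delta} give $P_k-P_{k-1}=O_q(\eta_k^{3/2})$ and
\[
\E_{k-1}(P_k-P_{k-1})=-2\eta_k(\lambda-\lambda_i)P_{k-1}+\eta_k^2\lambda\lambda_i\delta_{jj'}+O_q(\eta_k^{5/2}).
\]
Multiply by $\eta_k$ and sum. Summation by parts shows that $\sum\eta_k(P_k-P_{k-1})=O_q(\eta_m^2)$. The martingale part is $O_q(\eta_m\sqrt t)$, and the error terms sum to $O_q(\eta_m^{1/2}t)$. All three are $o(t)$, so in probability
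\[
t^{-1}\sum\eta_k^2P_{k-1}\to\frac{\lambda\lambda_i\,\delta_{jj'}}{2(\lambda-\lambda_i)}.
\]
Fix a skew-symmetric $A$. Then $\langle A,\mu_k\rangle=\eta_ky_k^\top T_{k-1}A^\top x_k$. By the last display, the conditional variances of the martingale differences $\langle A,\mu_k\rangle/\sqrt t$ have a sum tending in probability to $2\sigma^2|A|^2$, the variance of $\langle A,\cN\rangle$. Their fourth moments sum to $O(\eta_m^3/t)=o(1)$. Under these two conditions the martingale central limit theorem \cite[Corollary~3.1]{hall} gives convergence to the normal law with that variance. Thus $M/\sqrt t$ converges in law to $\cN$. The same two conditions give $t^{-1}\sum\langle A,\mu_k\rangle^2\to2\sigma^2|A|^2$ in probability.

\paragraph{Step 2: moving coordinates.}
Put $B=TQ$, so that $|B|=|T|$, and define the orthogonal matrix
\[
\mathcal O(B)=\begin{bmatrix}I&-B^\top\\B&I\end{bmatrix}\diag\bigl((I+B^\top B)^{-1/2},\,(I+BB^\top)^{-1/2}\bigr).
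\]
Express the next sample as $w=(z,r)=\mathcal O(B)^\top\diag(Q^\top,I)X$. Then $z$ is the score, $|w|=|X|$, and
\[
z=Q^\top x+O(|B||X|),\qquad r=y+O(|B||X|).
\]
Given the past, $w$ has the density $f_B$ of $N(0,\mathcal O(B)^\top\Lambda\mathcal O(B))$. For orthogonal $G$, the substitution $(T,Q,x)\mapsto(TG^\top,GQ,Gx)$ leaves $B$, $w$ and the next value $B_+$ unchanged. Hence $B_+$ is a function of $(B,w)$ and $\eta$. Since $H-I=O(|B||\Delta|)$, \eqref{eq:Delta} gives
\begin{equation}\label{eq:B}
B_+-B=\eta rz^\top+O_X(\eta|B|+\eta^2),\qquad
\int(B_+-B)f_B=-\eta\cG B+O(\eta|B|^2+\eta^2).
\end{equation}

Observe that $f_B(z,-r)=f_{-B}(z,r)$. We can thus write $f_B=\bar f_B(1+u_B)$, where
\[
\bar f_B=\tfrac12(f_B+f_{-B})\ \text{ is even in }r,\qquad
u_B=\tanh\bigl(\tfrac12\ln(f_B/f_{-B})\bigr)\ \text{ is odd in }r .
\]
So $w$ can be drawn in two stages. First draw the unordered pair $\{(z,r),(z,-r)\}$ according to $\bar f_B$. Then choose one of its two elements with probabilities $(1\pm u_B)/2$. The observation $(z,|w|)$ depends only on the first stage.

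We have $u_0=0$ and $|u_B-u_{B'}|\le C|B-B'||w|^2$. For $|B|\le\delta$, the ratio $f_B/f_0$ lies between $e^{-C\delta|w|^2}$ and $e^{C\delta|w|^2}$. Second derivatives of $f_B$ in $B$ are bounded by $C(1+|w|)^4f_B$. Moreover, $\bar f_B$ is even in $B$, so its gradient vanishes at $B=0$. Hence, for small $\delta$ and $|B|,|B'|\le\delta$,
\begin{equation}\label{eq:chi}
\mathrm{KL}(\bar f_B\,\|\,\bar f_{B'})\le\int\frac{(\bar f_B-\bar f_{B'})^2}{\bar f_{B'}}\le C(|B|+|B'|)^2|B-B'|^2 .
\end{equation}
By the Cauchy--Schwarz inequality, the integral of $|\bar f_B-\bar f_{B'}|$ against any fixed polynomial weight is $O((|B|+|B'|)|B-B'|)$. None of these constants grows as $\delta$ decreases.

\paragraph{Step 3: biasing the hidden signs.}
At step $k$, let $v_B$ be $\eta_kr^\top BA^\top z/\sqrt t$, clipped to $[-\frac14,\frac14]$. Replace $u_B$ by
\[
u'_B=u_B+v_B(1-u_B^2).
\]
This function is odd in $r$ and bounded by $1$, so it defines a new law for the second stage. The likelihood ratio of the resulting chain is
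\[
\cL=\prod(1+\ell_k),\qquad \ell_k=v_{B_{k-1}}(w_k)\bigl(1-u_{B_{k-1}}(w_k)\bigr).
\]
Under the original law the $\ell_k$ are martingale differences with $|\ell_k|\le\frac12$. Clipping changes a number $v$ by at most $4v^2$. Together with Step 2, this gives
\[
\ell_k-\langle A,\mu_k\rangle/\sqrt t=O_X\Bigl(t^{-1/2}\eta_k|T_{k-1}|\bigl(|T_{k-1}|+|Q_{k-1}-I|\bigr)\Bigr).
\]
The second moments of these differences sum to $O(\eta_m+t)$, and $\sum\E\ell_k^4\to0$. Expanding the logarithm and using Step 1, we obtain
\begin{equation}\label{eq:LAN}
\ln\cL=\langle A,M\rangle/\sqrt t-\sigma^2|A|^2+o_{\Prob}(1).
\end{equation}

\paragraph{Step 4: the bias is invisible.}
We claim that the total variation distance between the laws of the observations under the two chains tends to zero.

Run two copies $B,B'$ from the same start. At each step draw one unordered pair, shared by both copies. Then choose its elements $(z,r)$ and $(z,r')$ by a maximal coupling of the laws given by $u_B$ and $u'_{B'}$. Update $B$ with $(z,r)$ and $B'$ with $(z,r')$.

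Let $\mathbf P$ be the joint law when the pair is drawn from $\bar f_B$, and $\mathbf P'$ the joint law when it is drawn from $\bar f_{B'}$. Under $\mathbf P$ the first copy is the original chain. Under $\mathbf P'$ the second copy is the biased chain. It therefore suffices to compare $\mathbf P$ and $\mathbf P'$.

Work under $\mathbf P$. Let $\zeta$ be the first time at which $|B|$ or $|B'|$ exceeds $\delta$. For a step starting before $\zeta$, put
\[
D=B'-B,\qquad \alpha=|B|^2+\eta+\eta|B|/\sqrt t .
\]
The density of $(z,r')$ is $\bar f_B(1+u'_{B'})$. With any fixed polynomial weight, its $L^1$ distance from $f_{B'}$ is $O((|B|+|B'|)|D|+\eta|B'|/\sqrt t)$. Using \eqref{eq:B} and $|B'|\le|B|+|D|$, we find that the conditional mean of $D_+-D$ is
\[
-\eta\cG D+O\bigl(\eta\alpha+\eta(\delta+\eta/\sqrt t)|D|\bigr).
\]
Given the pair, $r\ne r'$ has probability at most $C(|D|+\alpha)|w|^2$. By the first formula in \eqref{eq:B}, the conditional $j$-th moment of $|D_+-D|$ is then at most $C\eta^j(|D|+\alpha)$ for $j=2,4$.

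Fix $\delta$ small and take $m$ large. Since $\eta\le\alpha$, Young's inequality gives, conditionally on the past,
\begin{align*}
\E|D_+|^4&\le(1-3\gamma\eta)|D|^4+C\eta\bigl(\alpha|D|^3+\alpha^2|D|^2+\alpha^3|D|+\alpha^4\bigr)\\
&\le(1-2\gamma\eta)|D|^4+C\eta\alpha^4 .
\end{align*}
Put $c_k=\eta_k+\eta_k^{3/2}/\sqrt t$. By Lemma~\ref{lm:sub}, $\E\alpha^4\le Cc_k^4$ at step $k$. Because $\theta=0$, we have $c_{k-1}/c_k=1+o(\eta_k)$. Starting from $D_m=0$, induction gives
\[
\E\bigl[|D_k|^4;\ \zeta\ge k\bigr]\le Cc_k^4 .
\]
Markov's inequality now yields
\[
\mathbf P\{\zeta\le n\}\le C\sum(\eta_k^4+c_k^4)\le C(\eta_mt+\eta_m^3/t)\to0 .
\]

The two laws use the same second stage. By the chain rule and \eqref{eq:chi}, the Kullback--Leibler divergence of $\mathbf P$ from $\mathbf P'$, for the process stopped at $\min(\zeta,n)$, is at most
\[
C\sum\E\bigl[(|B_{k-1}|^2+|D_{k-1}|^2)|D_{k-1}|^2;\ \zeta\ge k\bigr]
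\le C\sum(\eta_kc_k^2+c_k^4)\le C(t+\eta_m)\to0 .
\]
Pinsker's inequality and $\mathbf P\{\zeta\le n\}\to0$ prove the claim.

\paragraph{Step 5: independence.}
Suppose that $(M/\sqrt t,\omega_m)$ converges in law to $(\cN,\omega)$ along a subsequence. By \eqref{eq:LAN}, $\cL$ converges jointly with them to $\exp(\langle A,\cN\rangle-\sigma^2|A|^2)$. This limit has mean one, as does $\cL$, so the variables $\cL$ are uniformly integrable.

For continuous $\varphi$, Step 4 gives $\E[\varphi(\omega_m)\cL]-\E\varphi(\omega_m)\to0$. In the limit,
\[
\E\bigl[\varphi(\omega)e^{\langle A,\cN\rangle}\bigr]=\E\varphi(\omega)\;\E e^{\langle A,\cN\rangle}.
\]
This holds for every skew-symmetric $A$. By uniqueness of Laplace transforms, $\omega$ and $\cN$ are independent. \qed

\section{Conclusion}\label{sec:con}
The normalization in Oja's algorithm is irrelevant to the subspace, but it decides whether the basis converges. Among internal normalizations, $\sum\eta_n^3<\infty$ is the exact condition for convergence on all distributions. Algorithm~\ref{alg} attains it, and it also attains the optimal error constant on the hard Gaussian family.

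Our results are asymptotic, with $d$ and $p$ fixed, and a finite-sample version remains open. The lower bound is proved when all $p$ leading eigenvalues coincide, which suffices for the worst case. We expect that one repeated eigenvalue among them already forces divergence, but we have not proved this.

\end{document}
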